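\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\adj}{adj}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Sampled-data implementation of derivative-dependent control of arbitrary order: an exact condition and minimal memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An LTI system is stabilized by a linear controller that uses the output and any number of its derivatives. We ask when this controller can be implemented by a constant-gain combination of the current and $q$ previous output samples. The number of derivatives may exceed the relative degree, provided that the continuous-time loop is well posed, i.e., has a proper sensitivity. We prove that a stabilizing implementation exists for small sampling periods $h$ if and only if one determinant is positive. In this case, any decay rate below the continuous-time one is achieved. The memory $q$ can then be kept bounded exactly when the loop transfer matrix is proper. For improper loops, the least memory is of order $\ln(1/h)$, and we find the sharp constant for single-input single-output plants. If the sensitivity must stay bounded as $h\to0$, improper loops need memory of order at least $\ln^2(1/h)$. An explicit filter attains this order when the product of the highest gain and the first nonzero Markov parameter is nonsingular.
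\end{abstract}

\section{Introduction}
Output derivatives are seldom available for feedback, so they are often replaced by combinations of delayed outputs. For systems of relative degree $r$, such a replacement is well understood if at most $r-1$ derivatives are used \cite{Niculescu2004,French2009,Fridman2017}. Selivanov and Fridman \cite[Theorem~1]{SF2018a} proved that, in this case, a delayed sampled-data controller achieves any decay rate below the continuous-time one if the sampling period $h$ is small. Their controller stores $(r-1)\lfloor h^{\frac1r-1}\rfloor$ past samples. In \cite{SF2018b}, they reduced this number to $r-1$.

With $r$ derivatives, the control appears on both sides of the control law, and an arbitrarily accurate approximation can be destabilizing. This is known for state-derivative feedback \cite{Kokame2001,Michiels2009} and for PID control \cite{Appeltans2022}, where an odd-number limitation arises; see also \cite{Georgiou1989} on improper controllers. Recently, Liu, Wu, and Zhang \cite{Liu2026} obtained a spectral criterion, exact away from boundary cases, for multivariable PID control with the backward difference. This criterion concerns one derivative and one particular difference scheme. Zhang and Fridman \cite{Zhang2026} stabilize every controllable and observable system by delayed outputs, but they use time-varying gains and do not approximate a given controller.

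In this paper, we remove the bound on the number of derivatives from \cite[Theorem~1(ii)]{SF2018a} and \cite{SF2018b}, and we consider \textit{all} consistent difference schemes with constant gains. In Section~\ref{sec:2}, we give a necessary and sufficient condition for a stable well-posed multivariable loop to have a stabilizing implementation. If the loop transfer matrix is improper, the least memory is of order $\ln(1/h)$. For scalar input and output, we determine the constant in this law. In Section~\ref{sec:3}, we show that bounded sensitivity raises the necessary order to $\ln^2(1/h)$, and we attain this order under a nonsingularity condition.

The necessity of our determinant condition is a form of the known odd-number limitation. The contributions are its sufficiency for any number of derivatives and the matching bounds on the memory. The proofs borrow several ideas: the separation of slow and fast roots \cite{Michiels2009,Liu2026}, sampling zeros \cite{Astrom1984}, zero-free interpolation from strong stabilization \cite{Youla1974,Vidyasagar1985}, the reduction to one loop by a generic preliminary feedback \cite{Brasch1970}, and the sweeping of measures \cite{Saff1997}.

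\textit{Notations:} $\N_0=\{0,1,2,\ldots\}$, $\|\cdot\|$ is the spectral norm, and $\adj$ is the adjugate. A rational matrix is proper if it is bounded at infinity. Limits refer to $h\to0^+$ unless stated otherwise, and $f\sim g$ means $f/g\to1$. Limits of functions of $s$ are uniform on bounded subsets of $\mathbb{C}$.

\subsection*{Auxiliary lemmas}
\begin{lemma}[Euler--Frobenius polynomials \cite{Astrom1984,Weller2001}]\label{lem:EF}
For $j\ge1$, the function
\begin{equation*}\textstyle
E_j(w)=\frac{(1-w)^{j+1}}{j!}\sum_{k=1}^\infty k^jw^k
\end{equation*}
is a polynomial of degree $j$ with nonnegative coefficients, and $E_j(1)=1$. Its roots are simple. One of them is zero, and the others are negative and form a set invariant under $w\mapsto1/w$.
\end{lemma}

The next lemma is a quantitative form of a standard construction, cf.\ \cite{Youla1974,Vidyasagar1985}.
\begin{lemma}[Zero-free interpolation]\label{lem:int}
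Let $\omega_1,\ldots,\omega_r\le0$ be distinct. There is $C_0>0$ such that, for all real $w_j$ close enough to $\omega_j$ and all $\gamma_j\in\R$, some real polynomial $g$ without zeros in $|w|\le2$ satisfies
\begin{equation*}\textstyle
g(1)=1,\quad g(w_j)=e^{\gamma_j},\quad\deg g\le C_0(1+\max_j|\gamma_j|).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $L$ be the Lagrange polynomial with $L(1)=0$ and $L(w_j)=e^{\gamma_j/k}-1$. The nodes are bounded and separated, so $|L(w)|\le C_1\max_j|e^{\gamma_j/k}-1|$ for $|w|\le2$ with a fixed $C_1>0$. Take the least integer $k>\max_j|\gamma_j|/\ln(1+1/C_1)$. Then $|L|<1$ in this disc, and $g=(1+L)^k$ is as required.
\end{IEEEproof}

\section{Derivative-dependent control of arbitrary order}\label{sec:2}
Let the plant be
\begin{equation}\label{LTI}
\begin{aligned}
\dot x(t)&=Ax(t)+Bu(t),\\
y(t)&=Cx(t),
\end{aligned}\qquad x\in\R^n,\ u\in\R^m,\ y\in\R^l,
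\end{equation}
with $G(s)=C(sI-A)^{-1}B\not\equiv0$. Its relative degree is the least $r\ge1$ such that $CA^{r-1}B\ne0$. The controller to be implemented is
\begin{equation}\label{control:derivative}
u(t)=\bar K_0y(t)+\bar K_1\dot y(t)+\cdots+\bar K_Ny^{(N)}(t),
\end{equation}
where $\bar K_j\in\R^{m\times l}$ and $N\in\N_0$ is \textit{arbitrary}. Put $\bar K(s)=\sum_{j=0}^N\bar K_js^j$. The characteristic polynomial of \eqref{LTI}, \eqref{control:derivative} is
\begin{equation}\label{chi}
\begin{aligned}
\chi(s)&=\det(sI-A-B\bar K(s)C)\\
&=\det(sI-A)\det(I-\bar K(s)G(s)).
\end{aligned}
\end{equation}
We assume that this loop is well posed and stable.
\begin{assumption}\label{as}
The sensitivity $(I-\bar KG)^{-1}$ exists and is proper, and the roots of $\chi$ lie in $\re s\le-\alpha'$ for some $\alpha'>0$.
\end{assumption}

Denote the leading term of $\chi$ by
\begin{equation}\label{cd}
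c\,s^{n+d},\qquad c\ne0.
\end{equation}
The determinant of the sensitivity behaves as $c^{-1}s^{-d}$ at infinity, so $d\ge0$. A proper matrix has a proper inverse if and only if it is nonsingular at infinity. Hence, $d=0$ if and only if the loop transfer matrix $\bar KG$ is proper. Since $\chi$ is Hurwitz, $\chi(0)=\det(-A-B\bar K_0C)$ is nonzero and has the sign of $c$.

We replace \eqref{control:derivative} by the delayed sampled-data controller
\begin{equation}\label{control:discrete}\textstyle
u(t)=\sum_{i=0}^qK_iy(t_{k-i}),\quad t\in[t_k,t_{k+1}),\quad k\in\N_0,
\end{equation}
where $t_k=kh$. The \textit{memory} $q\in\N_0$ and the gains $K_i\in\R^{m\times l}$ may depend on $h$ in any way. Put $K_h(w)=\sum_{i=0}^qK_iw^i$. A family of controllers \eqref{control:discrete}, defined for small $h>0$, is an \textit{implementation} of \eqref{control:derivative} if
\begin{equation}\label{consistency}
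K_h(e^{-sh})\to\bar K(s).
\end{equation}
The controllers of \cite{SF2018a,SF2018b} satisfy \eqref{consistency}. The map $s\mapsto(1-e^{-sh})/h$ and its local inverse tend to the identity, so \eqref{consistency} is equivalent to $K_h(1-hs)\to\bar K(s)$.

Stability of \eqref{LTI}, \eqref{control:discrete} refers to arbitrary $x(0)$ and arbitrary stored values $y(t_{-1}),\ldots,y(t_{-q})$. An implementation is \textit{stabilizing} if \eqref{LTI}, \eqref{control:discrete} is exponentially stable for all small $h$. It \textit{preserves the decay rate} if, for each $\alpha\in(0,\alpha')$, the loop is exponentially stable with the decay rate $\alpha$ for all small $h$.

\subsection{Stability conditions}
Let $A_h=e^{Ah}$, $B_h=\int_0^he^{At}B\,dt$, and
\begin{equation*}
a_h(w)=\det(I-wA_h),\quad G_h(w)=wC(I-wA_h)^{-1}B_h.
\end{equation*}
Let $\mathcal A_h$ be the transition matrix of the state $(x(t_k),y(t_{k-1}),\ldots,y(t_{k-q}))$. Eliminating the stored samples by the Schur complement, we find that $\det(I-w\mathcal A_h)$ equals
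\begin{equation}\label{p}
\begin{aligned}
p_h(w)&=\det(I-wA_h-wB_hK_h(w)C)\\
&=a_h(w)\det(I-K_h(w)G_h(w)).
\end{aligned}
\end{equation}
Thus, \eqref{LTI}, \eqref{control:discrete} is exponentially stable if and only if $p_h$ has no zeros in $|w|\le1$. It has the decay rate $\alpha$ if $p_h$ has no zeros in $|w|\le e^{\alpha h}$. The size of $\mathcal A_h$ and the same argument for the transposed system give
\begin{equation}\label{degp}
\deg p_h\le n+\min\{m,l\}\,q.
\end{equation}

\begin{theorem}\label{th:1}
Let the loop \eqref{LTI}, \eqref{control:derivative} satisfy Assumption~\ref{as}, and let $c$, $d$ be given by \eqref{cd}.
\begin{itemize}
\item[(i)] If the condition
\begin{equation}\label{sign}
\det(-A-B\bar K_0C)>0
\end{equation}
fails, every implementation of \eqref{control:derivative} gives an unstable loop for all small $h$.
\item[(ii)] If \eqref{sign} holds, there is an implementation that preserves the decay rate and has memory $q=O(1+d\ln\frac1h)$.
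\item[(iii)] Every stabilizing implementation satisfies
\begin{equation}\label{lower}\textstyle
\min\{m,l\}\,q\ge d\log_2\frac2h+\log_2c-o(1).
\end{equation}
\end{itemize}
In particular, a stabilizing implementation exists if and only if \eqref{sign} holds. One with bounded memory exists if and only if, in addition, $\bar KG$ is proper.
\end{theorem}

For the \emph{proof}, see Appendix~\ref{proof:1}.

\begin{remark}
If $N\le r-1$, as in \cite{SF2018a,SF2018b}, then $\bar KG$ is strictly proper. Hence, $c=1$, $d=0$, and \eqref{sign} follows from stability. In that case, the explicit controller of \cite{SF2018b} should be used. Theorem~\ref{th:1} adds all well-posed loops with $N\ge r$. It requires no minimality, minimum-phase, or rank assumptions on the plant. Unlike \cite{SF2018a,SF2018b}, we do not derive LMIs for the admissible $h$. A given $h$ is tested by the zeros of \eqref{p}.
\end{remark}
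\begin{remark}
The reason for \eqref{lower} is as follows. The sampled loop has $n+d$ eigenvalues at a distance of order $h$ from $1$, whereas $p_h(1)$ is of order $h^n$. The other eigenvalues must supply the factor $h^{-d}$, and each stable eigenvalue supplies a factor less than $2$.
\end{remark}

\subsection{Minimal memory}
For $m=l=1$, the polynomials $p_h$ and $a_h$ coincide at the sampling zeros of the plant, whatever the gains. These zeros tend to the roots $\omega_1,\ldots,\omega_r$ of $E_r$, and they restrict the distribution of the closed-loop eigenvalues. To describe this restriction, take a probability measure $\mu$ on $[0,4]$ and put
\begin{equation*}\textstyle
U_\mu(w)=\frac12\int_0^4\ln\bigl((1-w)^2+w\tau\bigr)\,d\mu(\tau),\quad w\in\R.
\end{equation*}
We call $\mu$ \textit{admissible} if $U_\mu(\omega_j)=0$ for all $\omega_j\in(-1,0]$ and, in the case $E_r(-1)=0$, also $U_\mu(-1)\ge0$. Define
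\begin{equation}\label{Lambda}
\Lambda_r=\sup\{U_\mu(1)\mid\mu\text{ is admissible}\}.
\end{equation}
This is the value of a linear program that depends only on $r$.

\begin{theorem}\label{th:2}
Let Assumption~\ref{as} and \eqref{sign} hold with $d\ge1$.
\begin{itemize}
\item[(i)] We have $0<\Lambda_r\le\ln2$. If $m=l=1$, every stabilizing implementation satisfies
\begin{equation*}
\liminf_{h\to0}\frac{q}{\ln(1/h)}\ge\frac d{\Lambda_r}.
\end{equation*}
\item[(ii)] For any $m$, $l$, and $\varepsilon>0$, there is an implementation that preserves the decay rate and has $q\le(\frac d{\Lambda_r}+\varepsilon)\ln\frac1h$ for all small $h$.
\item[(iii)] The first four constants are
\begin{equation*}
\begin{array}{ll}
\Lambda_1=\ln2,&\Lambda_2=\frac12\ln3,\\[2pt]
\Lambda_3=\frac12\ln(4-\sqrt3),&\Lambda_4=\frac12\ln(7-2\sqrt6).
\end{array}
\end{equation*}
\end{itemize}
\end{theorem}

For the \emph{proof}, see Appendix~\ref{proof:2}.

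\begin{remark}
If $m=l=1$, $N>r$, and $\bar K_N\ne0$, then $d=N-r$. Thus, each derivative beyond the relative degree costs asymptotically $\log_2\frac1h$ stored samples for $r=1$ and $2\log_3\frac1h$ stored samples for $r=2$.
\end{remark}

\subsection{Examples}\label{sec:ex}
Take the triple integrator $\dddot x_1=u$ with the output $y=x_1+\ddot x_1$. Then $G(s)=(s^2+1)/s^3$ and $r=1$. For $N\le1$,
\begin{equation*}
\chi(s)=(1-\bar K_1)s^3-\bar K_0s^2-\bar K_1s-\bar K_0.
\end{equation*}
Condition \eqref{sign} means $\bar K_0<0$. Stability then requires $\bar K_1<0$ and $\bar K_0\bar K_1>-\bar K_0(1-\bar K_1)$, which gives $\bar K_0>0$, a contradiction. Hence, no controller with $N\le r$ satisfying Assumption~\ref{as} has a stabilizing implementation. On the other hand, $u=-\frac14y-\dot y-\ddot y$ gives the Hurwitz polynomial
\begin{equation*}\textstyle
\chi(s)=s^4+2s^3+\frac54s^2+s+\frac14
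\end{equation*}
with $c=d=1$. By Theorem~\ref{th:2}, this controller has a stabilizing implementation with $q\le(1+\varepsilon)\log_2\frac1h$, and none with $q\le(1-\varepsilon)\log_2\frac1h$.

For $\dot y=u$ and $u=-y-\dot y-\ddot y$, the gains can be written explicitly. Here, $\chi(s)=(s+1)^2$ and $p_h=1-w-hwK_h$. For $h<1$, let $k=\lceil\log_2\frac1h\rceil+1$, $\theta=h^{-1/k}-1\in(0,1)$, and
\begin{equation}\label{exK}
K_h(w)=\frac{1-w-(1-e^{-h}w)^2(1+\theta w)^k}{hw}.
\end{equation}
Then $p_h=(1-e^{-h}w)^2(1+\theta w)^k$, so the loop is stable. Since $(1+\theta)^k=1/h$, we have $h^{-1}p_h(1-hs)\to(s+1)^2$, which implies \eqref{consistency}. The memory $q=\lceil\log_2\frac1h\rceil+2$ exceeds the bound \eqref{lower} by at most $2+o(1)$. For $h=10^{-3}$, it equals $12$.

\section{Implementation with bounded sensitivity}\label{sec:3}
The gains in Theorems~\ref{th:1} and~\ref{th:2} are computed from the plant model, and these theorems claim no robustness that is uniform in $h$. We now require such a property. A stabilizing implementation has \textit{bounded sensitivity} if there is $M$ such that, for all small $h$, the matrix $S_h=(I-K_hG_h)^{-1}$ satisfies
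\begin{equation}\label{sens}
\|S_h(w)\|\le M,\qquad|w|=1.
\end{equation}
For $m=1$, this keeps the Nyquist curve at a distance of at least $1/M$ from the critical point.

\subsection{Stability conditions}
Our construction applies when
\begin{equation}\label{regular}
\delta=N-r\ge1,\quad\det\Gamma>0,\quad\text{where }\Gamma=-\bar K_NCA^{r-1}B.
\end{equation}
If $\delta\ge1$ and $\Gamma$ is nonsingular, then $I-\bar KG=s^\delta(\Gamma+O(1/|s|))$ for large $|s|$. Hence, $d=m\delta$, $c=\det\Gamma$, and the inequality $\det\Gamma>0$ is equivalent to \eqref{sign}.

The real matrices with positive determinant form a path-connected group. Subdividing a path from $I$ to $\Gamma$, we write $\Gamma=\prod_i(I+X_i)$ with finitely many real $X_i$ such that $\|X_i\|<1$. Keeping the order of the factors, put
\begin{equation*}\textstyle
Q(w)=\prod_i(I+E_r(w)X_i).
\end{equation*}
Define $\lambda>0$ and the low-pass filter $z$ by
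\begin{equation}\label{lambda}
(\lambda h)^\delta e^\lambda=1,\qquad z=z(w)=\frac1{1+\lambda(1-w)}.
\end{equation}
Note that $\lambda\sim\delta\ln\frac1h$. Since $E_r$ divides $Q-I$, the function
\begin{equation}\label{H}
H(w)=e^{-\lambda}z^\delta\,\frac{e^{\lambda zE_r(w)}Q(w)-I}{E_r(w)}\,\Gamma^{-1}
\end{equation}
is holomorphic in $|w|<1+1/\lambda$. Let $\hat H$ be its Taylor polynomial at $w=0$ of degree $\lceil11\lambda^2\rceil$. We apply this filter to the backward differences:
\begin{equation}\label{filtered}\textstyle
K_h(w)=\hat H(w)\bar K\bigl(\frac{1-w}h\bigr),\qquad q=N+\lceil11\lambda^2\rceil.
\end{equation}

\begin{theorem}\label{th:3}
Let Assumption~\ref{as} hold with $d\ge1$.
\begin{itemize}
\item[(i)] Every stabilizing implementation with bounded sensitivity satisfies $\liminf_{h\to0}q/\ln^2\frac1h>0$.
\item[(ii)] Under \eqref{regular}, the controller \eqref{control:discrete}, \eqref{filtered} is an implementation of \eqref{control:derivative} that preserves the decay rate, has bounded sensitivity, and has memory $q=O(\ln^2\frac1h)$.
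\end{itemize}
\end{theorem}

For the \emph{proof}, see Appendix~\ref{proof:3}.

\begin{remark}
The only plant data in \eqref{H} are $r$ and $CA^{r-1}B$. For $m=l=1$ and $\bar K_N\ne0$, condition \eqref{regular} holds whenever $d\ge1$ and \eqref{sign} holds. Thus, $\ln^2\frac1h$ is the exact order for all improper scalar loops that can be implemented. For singular $\Gamma$, we prove only the lower bound~(i).
\end{remark}

\subsection{Example}
For the controller \eqref{exK}, we have $S_h(-1)=2(1+e^{-h})^{-2}(1-\theta)^{-k}$. This is unbounded as $h\to0$ and exceeds $10^9$ for $h=10^{-3}$. By Theorem~\ref{th:3}(i), no stabilizing implementation with logarithmic memory has bounded sensitivity.

Both loops of Section~\ref{sec:ex} with $N=2$ have $r=\delta=\Gamma=1$. Taking $Q=1$, we obtain for both of them the same filter
\begin{equation*}
H(w)=\frac{e^{-\lambda}z}{w}\bigl(e^{\lambda zw}-1\bigr),\qquad\lambda e^\lambda=\frac1h.
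\end{equation*}
By Theorem~\ref{th:3}(ii), the corresponding controllers \eqref{filtered} preserve the decay rate and have bounded sensitivity.

\appendices
\section{Proof of Theorem~\ref{th:1}}\label{proof:1}
In all the appendices, $s$ and $w$ are related by $w=1-hs$. The matrices $\tilde A=(A_h-I)/h$ and $\tilde B=B_h/h$ are analytic in $h$ and equal $A$ and $B$ at $h=0$. For an $m\times l$ matrix $K$, put
\begin{equation*}
\begin{aligned}
\Delta(s,K)&=\det(sI-w\tilde A-w\tilde BKC),\\
P(s,K)&=wC\adj(sI-w\tilde A-w\tilde BKC)\tilde B.
\end{aligned}
\end{equation*}
Then $a_h=h^n\Delta(s,0)$ and $a_hG_h=h^nP(s,0)$. Every implementation satisfies
\begin{equation}\label{limit}
h^{-n}p_h(w)=\Delta(s,K_h(w))\to\chi(s).
\end{equation}

(i) If \eqref{sign} fails, then $\chi(0)<0$. By \eqref{limit}, $p_h(1)<0$ for small $h$. Since $p_h(0)=1$, the polynomial $p_h$ vanishes in $(0,1)$.

(iii) By (i), $c>0$. By \eqref{limit} and Hurwitz's theorem, $p_h(1-hs)$ has zeros $\hat s_1,\ldots,\hat s_{n+d}$ that tend to the roots of $\chi$. Therefore,
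\begin{equation}\label{split}\textstyle
p_h(w)=f_h(w)\prod_{i=1}^{n+d}\bigl(1-\frac w{1-h\hat s_i}\bigr),\qquad f_h(0)=1,
\end{equation}
with a polynomial $f_h$. Setting $w=1$ and using $\prod_i(-\hat s_i)\to\chi(0)/c$, we obtain
\begin{equation}\label{f1}
f_h(1)\sim ch^{-d}.
\end{equation}
By stability and \eqref{degp}, $f_h$ is a product of at most $\min\{m,l\}q-d$ factors $1-\zeta w$ with $|\zeta|<1$. Hence, $|f_h(1)|\le2^{\min\{m,l\}q-d}$, which gives \eqref{lower}.

(ii) We first locate the sampling zeros. Then we find a rank-one change of the controller that assigns $p_h$ subject to finitely many interpolation conditions. Finally, we meet these conditions by a stable polynomial. The first lemma is essentially due to \cite{Astrom1984}; we prove the uniform version that we need.

\begin{lemma}\label{lem:zeros}
Fix $\rho>1$. For small $h$, $|w|<\rho$, and $|s|\ge2\rho\|A\|+1$,
\begin{equation}\label{Gh}
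G_h(w)=s^{-r}\bigl[E_r(w)CA^{r-1}B+O(1/|s|)\bigr]
\end{equation}
uniformly in $h$ and $w$. Fix a position at which $CA^{r-1}B$ has a nonzero entry. The corresponding entry of $a_hG_h$ has $r$ real simple zeros $w_j=w_j(h)\to\omega_j$, and its other zeros are bounded in the variable $s$.
\end{lemma}
\begin{IEEEproof}
The step response of \eqref{LTI} at $t_k$ is $\sum_{j\ge r}CA^{j-1}B(kh)^j/j!$. Its generating function is $G_h(w)/(1-w)$. Hence, near $w=0$,
\begin{equation*}\textstyle
G_h(w)=\sum_{j\ge r}CA^{j-1}B\,E_j(w)s^{-j}.
\end{equation*}
By Lemma~\ref{lem:EF}, $|E_j(w)|\le\rho^j$ for $|w|<\rho$. Thus, the identity extends to the connected set $\{|w|<\rho,\ |s|>\rho\|A\|\}$, and \eqref{Gh} follows.

The chosen entry of $h^{-r}a_hG_h$ is a real polynomial in $w$ of degree at most $n$. By \eqref{Gh}, it tends to a nonzero multiple of $(1-w)^{n-r}E_r(w)$. This gives the zeros $w_j$, which are real and simple because the $\omega_j$ are. The same entry of $P(s,0)$ tends to that of $\det(sI-A)G(s)$, which has degree $n-r$. This accounts for the other $n-r$ zeros.
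\end{IEEEproof}

Let $\cO$ be the ring of real power series in $h$ that converge near zero, and let $\F=\cO[1/h]$ be its field of fractions. For a polynomial $\varphi$ over $\cO$, write $\varphi|_0$ for its value at $h=0$. A polynomial identity over $\F$ holds numerically for all small $h>0$. The next lemma gives a B\'ezout identity whose coefficients stay bounded as $h\to0$.

\begin{lemma}\label{lem:vec}
Let $\varphi\in\cO[s]^k$ have an entry $\varphi_i$ with $\varphi_i|_0\not\equiv0$. Then $v^T\varphi=\beta b$ for some $v\in\cO[s]^k$ and $\beta,b\in\cO[s]$, where $\beta$ is monic, $\deg\beta=\deg(\varphi_i|_0)$, $b|_0=1$, and $b$ divides every entry of $\varphi$ in $\F[s]$.
\end{lemma}
\begin{IEEEproof}
Let $i=1$. Fix a circle that encloses the roots of $\varphi_1|_0$, and let $\beta$ be the monic polynomial formed by the enclosed roots of $\varphi_1$. Their power sums are contour integrals that are analytic in $h$, so $\beta\in\cO[s]$. Division gives $\varphi_1=\beta\hat\varphi$, where $\hat\varphi\in\cO[s]$ and $\hat\varphi|_0$ is a nonzero constant.

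Let $b$ be a greatest common divisor (gcd) of $\hat\varphi,\varphi_2,\ldots,\varphi_k$ in $\F[s]$, scaled so that $b\in\cO[s]$ and $b|_0\not\equiv0$. Comparing the lowest powers of $h$, we see that $\hat\varphi/b\in\cO[s]$. Hence, $b|_0$ and $(\hat\varphi/b)|_0$ are nonzero constants. Normalize $b|_0=1$. Then $\hat\varphi$ is a nonzero real multiple of $b(1-h\eta)$ with $\eta\in\cO[s]$.

Let $J$ be the ideal of $\cO[s]$ generated by $\hat\varphi,\varphi_2,\ldots,\varphi_k$. B\'ezout's identity in $\F[s]$ gives $h^jb\in J$ for some $j\ge1$. Since $1-h\eta$ divides $1-h^j\eta^j$,
\begin{equation*}
b=b(1-h^j\eta^j)+\eta^jh^jb\in J.
\end{equation*}
Multiplying a representation of $b$ by $\beta$ proves the lemma.
\end{IEEEproof}

For vectors $\xi$ and $v$ of sizes $m$ and $l$, the matrix determinant lemma gives
\begin{equation}\label{rankone}
\Delta(s,K+\xi v^T)=\Delta(s,K)-v^TP(s,K)\xi.
\end{equation}
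In particular, $\Delta$ is affine in each entry $K_{ij}$ of $K$, and $P_{ji}=-\partial\Delta/\partial K_{ij}$.

\begin{lemma}\label{lem:dir}
There exist $K^0\in\cO[s]^{m\times l}$ with $K^0|_0=\bar K$, $\xi\in\cO[s]^m$, $v\in\cO[s]^l$, and $\beta,b\in\cO[s]$ such that
\begin{equation*}
v^TP(s,K^0)\xi=\beta b.
\end{equation*}
Here, $\beta$ is monic, $\deg\beta<n+d$, $b|_0=1$, and $b$ divides every entry of $P(s,K)$ in $\F[s,K]$, where the entries of $K$ are indeterminates.
\end{lemma}
\begin{IEEEproof}
By Assumption~\ref{as}, $G(I-\bar KG)^{-1}$ is nonzero and strictly proper. Therefore, the matrix
\begin{equation}\label{P0}
P(s,\bar K)|_0=\chi\,G(I-\bar KG)^{-1}
\end{equation}
is nonzero, and its entries have degrees less than $n+d$.

We use the following fact twice. Let $X$ be a list of indeterminates, and let polynomials $\varphi_i\in\F[s,X]$ have a gcd $b_*\ne0$ independent of $X$. By Gauss's lemma, the $\varphi_i/b_*$ are coprime in $\F(X)[s]$. Clearing denominators in B\'ezout's identity, we find a nonzero $T\in\F[X]$ such that $Tb_*$ lies in the ideal generated by the $\varphi_i$. Hence, for real $X$ with $T(X)\ne0$, every common divisor of the $\varphi_i(\cdot,X)$ in $\F[s]$ divides $b_*$. Such $X$ exist because $\R$ is an infinite subset of $\F$.

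First, take the entries of $P(s,\bar K+hX)$ with an indeterminate $m\times l$ matrix $X$. They are not all zero, by \eqref{P0}. If the entry $P_{ji}$ is nonzero, it is independent of $X_{ij}$. If it is zero, then $\Delta$, and hence every entry, is independent of $X_{ij}$. In both cases, the gcd $b_*$ of the entries is independent of $X_{ij}$. Thus, $b_*\in\F[s]$. Substituting $X=(K-\bar K)/h$ shows that $b_*$ divides every entry of $P(s,K)$. By the above fact, we can fix a real $X$ such that, for $K^0=\bar K+hX$, every common divisor of the entries of $P^0=P(s,K^0)$ divides $b_*$. Note that $P^0|_0$ equals \eqref{P0}.

Next, take the entries of $P^0\xi$ with an indeterminate vector $\xi$. They are linear forms in $\xi$, so their gcd is either independent of $\xi$ or a linear form in $\xi$.

In the first case, this gcd divides all the entries of $P^0$ and, therefore, divides $b_*$. Using the fact again, choose a real $\xi$ such that every common divisor of the entries of $P^0\xi$ divides $b_*$ and, in addition, $(P^0\xi)|_0\not\equiv0$. This only requires avoiding the zeros of two nonzero polynomials in $\xi$. Lemma~\ref{lem:vec} with $\varphi=P^0\xi$ gives the result.

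In the second case, $P^0=\varphi\psi^T$ with vectors $\varphi$, $\psi$ over $\F[s]$. Scale them so that $\psi\in\cO[s]^m$ and $\psi|_0\not\equiv0$. Comparing the lowest powers of $h$ gives $\varphi\in\cO[s]^l$. Choose $i$, $j$ with $(\varphi_i\psi_j)|_0\not\equiv0$. By Lemma~\ref{lem:vec}, $v^T\varphi=\beta_1b_1$ and $\psi^T\xi=\beta_2b_2$ for suitable $v$ and $\xi$. Then $\beta=\beta_1\beta_2$ has the degree of $P^0_{ij}|_0$, which is less than $n+d$. The product $b=b_1b_2$ divides all the entries of $P^0$ and, therefore, divides $b_*$.
\end{IEEEproof}

For $w_j$ from Lemma~\ref{lem:zeros}, put $s_j=(1-w_j)/h$. These numbers are positive and of order $1/h$.

\begin{lemma}\label{lem:main}
Let $c>0$ and $\rho>1$. For small $h$, let $g_h$ be real polynomials without zeros in $|w|\le\rho$ such that $h\deg g_h\to0$ and
\begin{equation}\label{gcond}
g_h(1)=1,\qquad g_h(w_j)=c^{-1}s_j^{-d},\quad j=1,\ldots,r.
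\end{equation}
Then some implementation with $q\le\deg g_h+O(1)$ preserves the decay rate.
\end{lemma}
\begin{IEEEproof}
Take $K^0,\xi,v,\beta,b$ from Lemma~\ref{lem:dir}. Put $\nu=\deg\beta$ and $\Delta^0(s)=\Delta(s,K^0(s))$, so that $\Delta^0\to\chi$.

The polynomial $g_h(1-hs)$ is the product of the factors $1-hs/(1-\omega)$ over the zeros $\omega$ of $g_h$. Since $|1-\omega|>\rho-1$ and $h\deg g_h\to0$, we have $g_h(1-hs)\to1$. Let $\psi(s)$ be the real polynomial of degree less than $\nu$ that interpolates $\Delta^0(s)/g_h(1-hs)-\chi(s)$ at the roots of $\beta$, with multiplicities ($\psi=0$ if $\nu=0$). These roots are bounded, so Hermite's integral formula on a fixed circle gives $\psi\to0$. Put $\phi=\chi+\psi$. Then $\beta$ divides $\Delta^0-\phi g_h$. Since $\nu<n+d$, the polynomial $\phi$ has the leading term \eqref{cd}, and its roots tend to those of $\chi$.

Define
\begin{equation*}
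\Pi(s)=\phi(s)\,g_h(w)\,[1+h^\nu\beta(s)L(w)],
\end{equation*}
where the real polynomial $L$ of degree less than $r$ is determined by
\begin{equation}\label{Pi}
\Pi(s_j)=\Delta(s_j,0),\quad j=1,\ldots,r.
\end{equation}
We have $\Delta(s_j,0)\sim s_j^n$ and $\phi(s_j)\sim cs_j^{n+d}$. By \eqref{gcond}, the values that \eqref{Pi} prescribes for the square bracket tend to $1$. Moreover, $h^\nu\beta(\frac{1-w}h)\to(1-w)^\nu$ as a polynomial in $w$, and the $w_j$ tend to distinct points other than $1$. Hence, $L$ is well defined and tends to zero. The square bracket, therefore, tends to $1$ uniformly in $|w|\le\rho$. It follows that $\Pi\to\chi$ and that all zeros of $\Pi$ with $|w|\le\rho$ are roots of $\phi$.

Since $b|_0=1$, the roots of $b$, if any, tend to infinity. As $b$ divides the entries of $P(s,0)$, Lemma~\ref{lem:zeros} shows that these roots are simple and lie among $s_1,\ldots,s_r$. At such a root, $P(s_j,K)=0$ for all $K$, so $\Delta(s_j,K)$ does not depend on $K$. By \eqref{Pi}, $b$ divides $\Delta^0-\Pi$. So does $\beta$, which is coprime with $b$ for small $h$. Thus,
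\begin{equation*}
\kappa=(\Delta^0-\Pi)/(\beta b)
\end{equation*}
is a real polynomial of degree at most $\deg g_h+O(1)$. On each large fixed circle, its numerator tends to zero and its denominator stays away from zero. By the maximum principle, $\kappa\to0$.

Consequently, $K_h(w)=K^0(s)+\kappa(s)\xi(s)v^T(s)$ is an implementation with $q\le\deg g_h+O(1)$. By \eqref{rankone}, $p_h=h^n\Pi$. Its zeros in $|w|\le\rho$ correspond to the roots of $\phi$, so they satisfy
\begin{equation}\label{rate}
|w|\ge1-h\re s\ge1+h(\alpha'-o(1))>e^{\alpha h}
\end{equation}
for each $\alpha\in(0,\alpha')$ and small $h$.
\end{IEEEproof}

If \eqref{sign} holds, then $c>0$. Lemma~\ref{lem:int} with $\gamma_j=-\ln c-d\ln s_j$ gives polynomials $g_h$ of degree $O(1+d\ln\frac1h)$ that satisfy \eqref{gcond}. Lemma~\ref{lem:main} with $\rho=2$ now proves (ii).

\section{Proof of Theorem~\ref{th:2}}\label{proof:2}
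(i) Let $m=l=1$, and take a stabilizing implementation with $\ell=\liminf q/\ln\frac1h<\infty$. By \eqref{lower}, $\ell>0$. We construct an admissible $\mu$ with $U_\mu(1)\ge d/\ell$.

Write the factor in \eqref{split} as $f_h(w)=\prod_{i=1}^q(1-\zeta_iw)$, where $|\zeta_i|<1$ and some $\zeta_i$ may be zero. Since $p_h=a_h-K_h\cdot(a_hG_h)$, Lemma~\ref{lem:zeros} gives $p_h(w_j)=a_h(w_j)$. Hence, $f_h(w_j)\to(1-\omega_j)^{-d}$. Let $\sigma_h$ be the measure with mass $1/q$ at each $\zeta_i$. Choose a sequence $h\to0$ along which $q/\ln\frac1h\to\ell$ and $\sigma_h$ converges weakly to a probability measure $\sigma$ on $|\zeta|\le1$. Using also \eqref{f1}, we obtain
\begin{equation*}\textstyle
\int\ln|1-\zeta|\,d\sigma_h\to\frac d\ell,\qquad\int\ln|1-\zeta w_j|\,d\sigma_h\to0.
\end{equation*}
Put $V(w)=\int\ln|1-\zeta w|\,d\sigma(\zeta)$. If $|\omega_j|<1$, the integrands converge uniformly to a continuous function, so $V(\omega_j)=0$. At a limit point $\omega=\pm1$, bound the integrands from above by the continuous function $\ln(|1-\zeta\omega|+\epsilon)$, pass to the limit, and let $\epsilon\downarrow0$. This gives $V(1)\ge d/\ell$ and, if $E_r(-1)=0$, also $V(-1)\ge0$.

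For $|w|\le1$, the function $\zeta\mapsto\ln|1-\zeta w|$ in the open unit disc is the Poisson integral of its boundary values. Therefore, sweeping the interior part of $\sigma$ to the unit circle by the Poisson kernel does not change $V$ on $[-1,1]$. For $|\zeta|=1$ and real $w$,
\begin{equation}\label{circle}
|1-\zeta w|^2=(1-w)^2+w\tau,\qquad\tau=|1-\zeta|^2\in[0,4].
\end{equation}
Let $\mu$ be the image of the swept measure under $\zeta\mapsto\tau$. Then $U_\mu=V$ on $[-1,1]$. Thus, $\mu$ is admissible and $\Lambda_r\ge d/\ell$.

By Theorem~\ref{th:1}(ii), the loop with $G=s^{-r}$ and $\bar K=s^r-(s+1)^{r+1}$ has a stabilizing implementation with $\ell<\infty$. Hence, $\Lambda_r>0$ for every $r$. Finally, $\tau\le4$ gives $\Lambda_r\le\ln2$.

(ii) Fix $\epsilon\in(0,\Lambda_r)$. We first construct a real polynomial $f$, independent of $h$, that has no zeros in $|w|\le1$, is positive at $1,\omega_1,\ldots,\omega_r$, and satisfies
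\begin{equation}\label{f}
\ln f(1)>(\Lambda_r-\epsilon)\deg f,\qquad|\ln f(\omega_j)|<\epsilon\deg f.
\end{equation}

Take an admissible $\mu$ with $U_\mu(1)>\Lambda_r-\epsilon$. If $\omega_j<-1$, then $1/\omega_j$ is also a root of $E_r$, and $U_\mu(\omega_j)=U_\mu(1/\omega_j)+\ln|\omega_j|>0$. The function $U_\mu$ is continuous away from $\pm1$. Comparing the integrands gives $U_\mu(\pm\theta)\ge U_\mu(\pm1)+\frac12\ln\theta$ for $\theta\in(0,1)$. Hence, for $\theta<1$ close to $1$, we have $|\theta\omega_j|\ne1$ and
\begin{equation}\label{strict}
\begin{aligned}
U_\mu(\theta)&>\Lambda_r-\epsilon,\\
|U_\mu(\theta\omega_j)|&<\epsilon&&\text{if }\omega_j>-1,\\
U_\mu(\theta\omega_j)&>-\epsilon&&\text{if }\omega_j\le-1.
\end{aligned}
\end{equation}
The integrands in \eqref{strict} are continuous on $[0,4]$. By weak approximation, \eqref{strict} remains true for some measure $\mu'$ with equal masses at finitely many points $\tau_i$, which may repeat. Put
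\begin{equation*}\textstyle
f_0(w)=\prod_i\bigl((1-\theta w)^2+\theta w\tau_i\bigr).
\end{equation*}
By \eqref{circle}, the zeros of $f_0$ lie on $|w|=1/\theta$. At other real points, $f_0>0$ and $\ln f_0(w)=U_{\mu'}(\theta w)\deg f_0$.

It remains to lower the values at $\omega_j\le-1$. Let $\eta$ be half the least distance between the points $1,\omega_1,\ldots,\omega_r$. For $k\in\N$, put $\eta_j=\min\{\eta,f_0(\omega_j)^{-k/2}\}$ and
\begin{equation*}\textstyle
f(w)=f_0(w)^k\prod_{\omega_j\le-1}(w-\omega_j+\eta_j)^2.
\end{equation*}
The new zeros are less than $-1$. As $k\to\infty$, we have $\ln f=k\ln f_0+O(1)$ at $1$ and at $\omega_j>-1$, while $\ln f=\min\{k\ln f_0,0\}+O(1)$ at $\omega_j\le-1$. Also, $\deg f=k\deg f_0+O(1)$. Thus, \eqref{strict} implies \eqref{f} for large $k$. Fix such an $f$.

Now let $k_h=\lceil d\ln\frac1h/\ln f(1)\rceil$ and $g_h=(f/f(1))^{k_h}g$, where $g$ is given by Lemma~\ref{lem:int} with
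\begin{equation*}
\begin{aligned}
\gamma_j&=-\ln c-d\ln s_j+k_h\ln f(1)-k_h\ln f(w_j)\\
&=-k_h\ln f(w_j)+O(1).
\end{aligned}
\end{equation*}
Then $g_h$ satisfies \eqref{gcond} and has no zeros in a fixed disc $|w|\le\rho$ with $\rho>1$. Since $w_j\to\omega_j$, the inequalities \eqref{f} give
\begin{equation*}
\begin{aligned}
\deg g_h&\le(1+C_0\epsilon)k_h\deg f+O(1)\\
&\le\frac{d(1+C_0\epsilon)}{\Lambda_r-\epsilon}\ln\frac1h+O(1).
\end{aligned}
\end{equation*}
The constant $C_0$ depends only on $r$. Taking $\epsilon$ small and applying Lemma~\ref{lem:main}, we obtain (ii).

(iii) For $r=1$, every $\mu$ is admissible, and the unit mass at $\tau=4$ gives $\ln2$. The polynomials $E_2$, $E_3$, $E_4$ are multiples of
\begin{equation*}
w(1+w),\quad w(1+4w+w^2),\quad w(1+w)(1+10w+w^2).
\end{equation*}
Their negative roots closest to zero are $-t$ with $t=1$, $2-\sqrt3$, and $5-2\sqrt6$, respectively. Let $\bar\tau$ be the mean of an admissible $\mu$. By the concavity of the logarithm,
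\begin{equation*}
0\le2U_\mu(-t)\le\ln\bigl((1+t)^2-t\bar\tau\bigr).
\end{equation*}
Hence, $\bar\tau\le2+t$ and $U_\mu(1)\le\frac12\ln\bar\tau\le\frac12\ln(2+t)$. The unit mass at $2+t$ attains this bound. It is admissible, since $U_\mu(-t)=0$ and $U_\mu(-1)=\frac12\ln(2-t)\ge0$.

\section{Proof of Theorem~\ref{th:3}}\label{proof:3}
(i) We combine Jensen's formula, which underlies Bode's sensitivity integral, with a classical growth estimate for polynomials. By \eqref{p}, $a_h=p_h\det S_h$. Thus, stability, \eqref{sens}, and \eqref{split} give $|a_h|\le2^{n+d}M^m|f_h|$ on $|w|=1$. Also, $|a_h|\le3^n$ there for small $h$. With $C_2=\ln\max\{2^{n+d}M^m,3^n\}$, it follows that
\begin{equation*}
\max\{\ln|f_h|,0\}\le\ln|f_h|-\ln|a_h|+C_2,\qquad|w|=1.
\end{equation*}
By Jensen's formula, the mean of $\ln|f_h|$ over the unit circle is zero, and that of $\ln|a_h|$ is nonnegative. Hence, the mean of the left-hand side is at most $C_2$. Since $\ln|f_h|$ is harmonic in $|w|\le1$, Poisson's formula yields $\ln|f_h(w)|\le2C_2/(1-\theta)$ for $|w|=\theta<1$.

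Let $D=\min\{m,l\}q\ge\deg f_h$. The maximum principle for $f_h(w)/w^D$ in $|w|\ge\theta$ with $\theta=e^{-1/\sqrt D}$ gives
\begin{equation*}\textstyle
\ln|f_h(1)|\le D\ln\frac1\theta+\frac{2C_2}{1-\theta}\le(1+4C_2)\sqrt D.
\end{equation*}
Together with \eqref{f1}, this proves (i).

(ii) Write $E=E_r$ and consider the discs
\begin{equation*}\textstyle
\mathcal D=\{|w|\le1+\frac1{2\lambda}\},\qquad\mathcal D'=\{|w|\le1+\frac1{4\lambda}\}.
\end{equation*}
The estimates below are uniform in $w$ and in small $h$. Since $|E|\le1$ in the closed unit disc, $Q$ is invertible there. Hence, $Q$ and $Q^{-1}$ are uniformly bounded in $\mathcal D$.

\emph{Bounds on $H$.} In $\mathcal D$, we have $\re(1/z)\ge\frac12$. Therefore,
\begin{equation}\label{z}\textstyle
|z|\le2,\qquad|1-z|\le1,\qquad\re z\ge\frac12|z|^2.
\end{equation}
Moreover, $1-z=\lambda(1-w)z=\lambda hsz$, and $E(1)=1$ implies
\begin{equation}\label{zE}\textstyle
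\lambda zE-\lambda z=(1-z)\frac{E(w)-1}{1-w}=O(1).
\end{equation}
We claim that
\begin{equation}\label{quot}
(e^{\lambda zE}Q-I)/E=O(e^{\lambda\re z}),\qquad w\in\mathcal D.
\end{equation}
In a fixed neighborhood of $w=1$ where $|E|\ge\frac12$, this follows from \eqref{zE} and $\re z>0$. Outside this neighborhood, $\lambda z=(1-z)/(1-w)$ is bounded. Then so is the left-hand side of \eqref{quot}, which equals $\frac{e^{\lambda zE}-1}EQ+\frac{Q-I}E$.

By \eqref{z} and \eqref{quot}, $H=O(e^\lambda)$ in $\mathcal D$. The ratio of the radii of $\mathcal D'$ and $\mathcal D$ is $1-\frac1{4\lambda+2}\le e^{-1/(5\lambda)}$ for $\lambda\ge2$. Cauchy's estimates and \eqref{lambda} give
\begin{equation}\label{trunc}
H-\hat H=O(\lambda e^{\lambda-11\lambda/5})=o(h^\delta),\qquad w\in\mathcal D'.
\end{equation}

\emph{Consistency.} For bounded $s$ and small $h$, we have $w\in\mathcal D'$, $z=1+O(\lambda h)$, $E=1+O(h)$, and $Q=\Gamma+O(h)$. Since $\lambda^2h\to0$, it follows from \eqref{H} that $H(1-hs)\to I$. By \eqref{trunc}, the controller \eqref{filtered} is an implementation.

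\emph{Large $|s|$.} Let $w\in\mathcal D'$ and $|s|\ge R$, where $R\ge4\|A\|+1$ is chosen below. By \eqref{Gh} with $\rho=2$,
\begin{equation}\label{loop}
\bar K(s)G_h(w)=-s^\delta\bigl[E(w)\Gamma+O(1/|s|)\bigr].
\end{equation}
Put $Y=(1-z)^\delta e^{\lambda zE}$. By \eqref{lambda}, $(1-z)^\delta=e^{-\lambda}(sz)^\delta$. Hence, \eqref{zE} gives a constant $c_1>0$ such that
\begin{equation}\label{Y}
|Y|\ge c_1|1-z|^\delta e^{\lambda\re z}=c_1|sz|^\delta e^{-\lambda\re(1-z)}.
\end{equation}
Using \eqref{quot}, \eqref{loop}, \eqref{Y}, and $|1-(1-z)^\delta|\le\delta|z|$, we obtain
\begin{equation}\label{return}
\begin{aligned}
I-H\bar KG_h&=YQ+\bigl(1-(1-z)^\delta\bigr)I+O(|Y|/R)\\
&=Y\bigl[Q+O(|z|/|Y|)+O(1/R)\bigr],
\end{aligned}
\end{equation}
with constants independent of $R$. For any $\eta\in(0,\frac12)$, the relations \eqref{z} and \eqref{Y} imply
\begin{equation*}
\frac{|Y|}{c_1}\ge\begin{cases}
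2^{-\delta},&|z|\le\eta,\\
(R\eta)^\delta/e,&|z|>\eta,\ |1-z|\le1/\lambda,\\
\lambda^{-\delta}e^{\lambda\eta^2/2},&|z|>\eta,\ |1-z|>1/\lambda.
\end{cases}
\end{equation*}
Choose first $\eta$ small, then $R$ large, and then $h$ small. This makes the error terms in the last line of \eqref{return} as small as desired and keeps $|Y|\ge c_12^{-\delta}$. Thus, $(I-H\bar KG_h)^{-1}$ is uniformly bounded. Since $|s|\le3/h$, the relations \eqref{trunc} and \eqref{loop} give $(H-\hat H)\bar KG_h=o(1)$. Therefore, $S_h$ exists and is uniformly bounded for $w\in\mathcal D'$, $|s|\ge R$. The zeros of $a_h$ in the variable $s$ tend to the eigenvalues of $A$, so $a_h\ne0$ in this region. By \eqref{p}, $p_h\ne0$ there as well.

\emph{Bounded $|s|$.} By \eqref{limit}, the zeros of $p_h$ with $|s|\le R$ tend to roots of $\chi$. Hence, they satisfy \eqref{rate}. Since $\mathcal D'$ contains the disc $|w|\le e^{\alpha h}$ for small $h$, the decay rate is preserved. Finally,
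\begin{equation*}
S_h=I+K_hP(s,K_h)/\Delta(s,K_h).
\end{equation*}
For $|s|\le R$, the numerator is bounded and the denominator tends to $\chi(s)$. If $|w|=1$, then $\re s\ge0$, where $\chi$ has no zeros. Thus, $S_h$ is also uniformly bounded on the part of the unit circle with $|s|\le R$. This proves \eqref{sens}.

\end{document}
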